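# Near-Optimal Approximation Factors for Private Ridge Regression in the Linear-Transformation and Central Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Burkhardt, Keller, Orlandi and Schwiegelshohn introduced the *linear-transformation model* (LTM) of differential privacy and solved ridge regression in it with multiplicative and additive errors independent of the number of clients. We determine how small the multiplicative error $1+\alpha$ of such a guarantee can be, for every regularization parameter $\lambda$, up to a factor $O(\log(1/\delta))$ in $\alpha$. We assume rows in the unit ball of $\mathbb R^d$, labels in $[-1,1]$, large $d$, $\varepsilon\le1$ and $0<\delta\le\varepsilon d^{-3/2}$. In the LTM, half of the clients may be corrupt.

For $\lambda\ge\sqrt d/\varepsilon$, the answer is $\alpha\approx d/(\varepsilon\lambda)^2$ in both the LTM and the central model. For smaller $\lambda$ the models separate. In the LTM the answer is $\sqrt d/(\varepsilon\lambda)$, even with arbitrary encoders and unbounded messages. In the central model it is $(d/(\varepsilon\lambda)^2)^{1/3}$ down to $\lambda=1/\varepsilon$, and $d^{1/3}/(\varepsilon\lambda)$ below that.

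With sufficiently many clients, the separation also appears on linear systems that have an exact solution of norm at most 4. The optimal squared residual is $\tilde\Theta(\sqrt d/\varepsilon)$ in the LTM and $\tilde\Theta(d^{1/3}/\varepsilon)$ in the central model.

## 1 Introduction

The accuracy available under differential privacy (DP) [14] depends on what the clients trust. In the central model they trust a server with their records. In the local model they trust nobody, and the error typically grows with the number $n$ of clients.

Burkhardt et al. [9] proposed a model between the two. Each client sends one randomized message, and a trusted platform publishes a public linear function of the messages. Secret sharing makes such a platform cheap to distribute. Privacy must hold even if $t'$ clients collude with the analyst.

One of their two main applications is ridge regression, which minimizes
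$$f_\lambda(x)=\|Ax-b\|^2+\lambda\|x\|^2 .$$
Writing $\mathrm{OPT}_\lambda$ for the minimum, they obtain
$$f_\lambda(\hat x)\le(1+\alpha)\,\mathrm{OPT}_\lambda+\tau, \tag{1}$$
with $\alpha$ and $\tau$ independent of $n$. Their $\alpha$ is small once $\lambda$ is a sufficiently large polynomial in $d$, $1/\varepsilon$ and $\log(1/\delta)$. They suggest studying guarantees of this form in other models too, including the central one. This leads to the following question.

**Question 1.1.** What is the smallest $\alpha$ for which (1) holds with some $\tau$ independent of $n$? Is it the same in the LTM and in the central model?

### 1.1 Our Contribution

We answer the question up to a factor $O(\log(1/\delta))$. Throughout, rows have norm at most 1, labels lie in $[-1,1]$, $d$ exceeds an absolute constant, $\varepsilon\le1$ and $0<\delta\le\varepsilon d^{-3/2}$. Table 1 defines the rates $\alpha_{\rm LTM}$ and $\alpha_{\rm cen}$.

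| | $\varepsilon\lambda\le1$ | $1\le\varepsilon\lambda\le\sqrt d$ | $\varepsilon\lambda\ge\sqrt d$ |
|---|---|---|---|
| $\alpha_{\rm LTM}$ | $\dfrac{\sqrt d}{\varepsilon\lambda}$ | $\dfrac{\sqrt d}{\varepsilon\lambda}$ | $\dfrac{d}{(\varepsilon\lambda)^2}$ |
| $\alpha_{\rm cen}$ | $\dfrac{d^{1/3}}{\varepsilon\lambda}$ | $\Big(\dfrac{\sqrt d}{\varepsilon\lambda}\Big)^{2/3}$ | $\dfrac{d}{(\varepsilon\lambda)^2}$ |

*Table 1: The optimal $\alpha$ in (1), up to a factor $O(\log(1/\delta))$. The LTM row is for $t'=\lfloor n/2\rfloor$.*

**The LTM.** Our main lower bound (Theorem 6.6) covers every one-round LTM protocol, with no restriction on the encoders, the matrix, the message length or the analyst. If $\alpha$ is below a small constant times $\alpha_{\rm LTM}$ and $t'$ is large enough, then $\tau=\Omega(\min\{1,\alpha_{\rm LTM}\}\,t')$. For $\lambda\le\sqrt d/\varepsilon$ and $t'=\lfloor n/2\rfloor$, this is within a constant of the additive error $n$ obtained by always returning zero.

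The standard mechanism that perturbs $A^TA$ and $A^Tb$ attains the rate, using $O(d^2)$ numbers per client (Theorem 5.1). Hence the threshold for a $(1+o(1))$-approximation is $\lambda=\tilde\Theta(\sqrt d/\varepsilon)$. In the entrywise normalization of [9], it is $\tilde\Theta(d^{3/2}/\varepsilon)$. The sketching mechanism of [9, Theorem 5.8], which can use shorter messages, is proved to reach $1+o(1)$ only for $\lambda\gg d^3/\varepsilon^2$.

**The Central Model.** For small $\lambda$, a trusted server can do polynomially better. Objective perturbation with a Huber loss attains $\alpha_{\rm cen}$, provided the Huber threshold is set well below the range of the residuals (Theorem 5.2). The analysis shows that the noise acts as a translation of the solution together with a small shift of the thresholds. As a result, the errors from noise and from clipping add instead of multiplying. Theorem 6.3 gives the matching lower bound.

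**Consistent Systems.** The separation does not rely on large solutions or on the regularizer. If $Ax=b$ has a solution of norm at most 4, the optimal value of $\|A\hat x-b\|^2$ is $\tilde\Theta(d^{1/3}/\varepsilon)$ centrally and $\tilde\Theta(\sqrt d/\varepsilon)$ in the LTM, for $d^{3/2}/\varepsilon\le t'\le n/2$ (Corollary 6.7).

## 2 Related Work

**Private Least Squares.** Perturbing sufficient statistics is a classical method [17, 23, 26, 27]. For solutions of bounded norm it gives excess squared error $\tilde O(\sqrt d/\varepsilon)$ [27]. Theorem 5.1 restates this method in the form (1), and we claim no novelty for it. Its additive term for large $\lambda$ is the familiar rate $d/(\varepsilon^2\lambda)$ for strongly convex risk minimization [5].

Arora et al. [2] give rates for smooth generalized linear losses that are free of $d$, but grow with $n$ in our normalization. Other guarantees depend on leverage scores and residuals [7], on the conditioning of the data [21], or on interpolation together with a growth condition [3]. We know of no earlier result that determines the multiplicative error in (1), or that gives the rate $d^{1/3}/\varepsilon$ for consistent systems.

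**Objective Perturbation.** The method is due to Chaudhuri, Monteleoni and Sarwate [10], and its Gaussian version to Kifer, Smith and Thakurta [20]. Song et al. [24] relate gradient clipping to Huber losses. Our privacy proof follows the arguments for generalized linear losses in [1, 22]. Our contribution is the choice of threshold and the analysis of the *unclipped* cost.

**Lower Bounds.** The central lower bound uses a Gaussian form of fingerprinting [8, 16]. The hybrid argument of Lemma 4.2 is adapted from Cheu and Ullman [11], who build on the connection between robust shuffle privacy and pan-privacy [4]. Hiding the relevant query in other clients' data is a known way to exploit non-interactivity [12, 19]. We combine these ideas with a new hard instance and an influence bound for random subspaces (Lemma 6.4).

## 3 Preliminaries

**Notation.** A *record* is a pair $(a,b)\in\mathbb R^d\times[-1,1]$ with $\|a\|\le1$. Data sets have $n$ records and are neighbors if they differ in one. The letters $c,C$ denote positive absolute constants, which we do not optimize. The assumptions on $d,\varepsilon,\delta$ from Section 1.1 apply to every statement below. We set
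$$L=\ln(4/\delta),\qquad s=12\sqrt L/\varepsilon .$$
Since $d/\varepsilon\le1/\delta$, we have $\ln(ds)=O(L)$. In our results, $\tilde\Theta$ hides powers of $L$.

Let $r_i(x)=\langle a_i,x\rangle-b_i$, and let $x_\Lambda$ minimize $f_\Lambda$. For $\Lambda\ge\lambda$ we have $f_\lambda\le f_\Lambda$ and
$$\Lambda(1+\|x_\Lambda\|^2)\le \mathrm{OPT}_\Lambda+\Lambda\le\tfrac{\Lambda}{\lambda}(\mathrm{OPT}_\lambda+\lambda). \tag{2}$$
For $P,Q>0$ we also use
$$\min_t\,\{P(1-t)^2+Qt^2\}=\frac{PQ}{P+Q}. \tag{3}$$
The minimum is unchanged if $1-t$ is replaced by its positive part $(1-t)_+$.

**Differential Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. Besides post-processing and sequential composition, we use the following facts.

**Lemma 3.1 (see [15]).**

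1. Adding Laplace noise of scale $\Delta/\varepsilon$ to a real function of sensitivity $\Delta$ is $\varepsilon$-DP.
2. Adding Gaussian noise of standard deviation greater than $\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to each coordinate of a function of $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.
3. If $\mathcal M$ is $(\varepsilon,\delta)$-DP, $D$ and $D'$ differ in $h\le1/\varepsilon$ records, and $0\le F\le K$, then $\mathbb E F(\mathcal M(D))\le e\,\mathbb E F(\mathcal M(D'))+eh\delta K$.

**Random Matrices.**

**Lemma 3.2 ([13, 25]).**

1. For a $p\times q$ matrix of independent standard Gaussians with $p\le q$, each of the bounds $\sigma_{\max}\le\sqrt q+\sqrt p+t$ and $\sigma_{\min}\ge\sqrt q-\sqrt p-t$ fails with probability at most $e^{-t^2/2}$.
2. If $z_1,\dots,z_m$ are independent and uniform on $S^{k-1}$, then $\sum_i z_iz_i^T\succeq\frac m{2k}I$ except with probability $ke^{-m/(8k)}$.

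## 4 Privacy Guarantees

A linear function of all messages is a sum with one term per client. We absorb each client's block of the public matrix into its encoder.

**Definition 4.1 (LTM, after [9, Definition 4.1]).** A protocol draws public randomness $\omega$, independently of the data. Client $i$ computes a message $y_i$ from its record, $\omega$ and its own private coins. The analyst computes the output from $\omega$ and $Y=\sum_i y_i$.

The protocol is *$(\varepsilon,\delta)$-DP with $t'$ corrupt clients* if, for every set $\mathcal C$ of at most $t'$ clients, the view $(\omega,Y,(y_i)_{i\in\mathcal C})$ is $(\varepsilon,\delta)$-DP in the records outside $\mathcal C$.

Messages may lie in $\mathbb R^D$ for any $D$, or in any countable abelian group. The variable $\omega$ takes values in a standard Borel space.

### 4.1 A Consequence of Tolerating Corruptions

The next lemma bounds the effect of changing the data distribution. The point is that its test functions $\phi_i$ do not depend on the records held in $J$.

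**Lemma 4.2.** Fix a protocol that is $(\varepsilon,\delta)$-DP with $t'$ corrupt clients, and disjoint sets $I,J$ of clients with $|I|+|J|\le t'$. Give all other clients the zero record. There are probability measures $\nu_i$ and measurable functions $\phi_i(w,\text{record})\in[-1,1]$, for $i\in I$, with the following property.

Give the clients in $J$ any fixed records. Let the clients in $I$ draw independent records, either all from $P$ or all from $P'$. The two output distributions are at total variation distance at most
$$\sum_{i\in I}\Big(2\delta+\varepsilon\int\big|\mathbb E_P\,\phi_i(w,\cdot)-\mathbb E_{P'}\,\phi_i(w,\cdot)\big|\,d\nu_i(w)\Big).$$

*Proof.* Let $Z$ be the sum of the messages from outside $I\cup J$. Let $K_{i,u}$ be the law of $(\omega,Z+y_i)$ when client $i$ holds the record $u$. This law does not depend on the other records in $I\cup J$. The coalition $(I\cup J)\setminus\{i\}$ can compute $(\omega,Z+y_i)$ from its view. So $K_{i,u}$ and $\nu_i:=K_{i,0}$ satisfy the DP inequality in both directions.

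Let $p_i(w,u)$ be a jointly measurable density of the absolutely continuous part of $K_{i,u}$ with respect to $\nu_i$. Let $\tilde p_i$ be $p_i$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. One DP inequality shows that clipping from above and discarding the singular part remove mass at most $\delta$. The other shows that clipping from below adds mass at most $\delta$. Hence
$$\|K_{i,u}-\tilde p_i(\cdot,u)\,\nu_i\|_1\le2\delta .$$
Put $\phi_i=(\tilde p_i-1)/(2\varepsilon)$, which lies in $[-1,1]$. By the triangle inequality, the total variation distance between $\mathbb E_{u\sim P}K_{i,u}$ and $\mathbb E_{u\sim P'}K_{i,u}$ is at most the $i$th summand in the statement.

Now switch the clients of $I$ from $P$ to $P'$ one at a time. When client $i$ switches, both outputs arise from $(\omega,Z+y_i)$ by the same randomized map: sample the remaining messages given $\omega$, add them, and run the analyst. Summing over $i$ proves the lemma. ∎

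### 4.2 Two Mechanisms

**Algorithm 1 (perturbed sufficient statistics, LTM).**

1. Client $i$ sends the $d\times(d+1)$ matrix $(a_ia_i^T,\,b_ia_i)$, with independent $N(0,2s^2/n)$ noise in each entry.
2. The platform publishes the sum $(A^TA+E,\ A^Tb+e_0)$.
3. Let $\rho=8s\sqrt d$ and $\Lambda=\max\{\lambda,2\rho\}$. Output $\hat x=(A^TA+E+\Lambda I)^{-1}(A^Tb+e_0)$.

The noiseless sum has $\ell_2$-sensitivity at most $2\sqrt2$. If $t'\le n/2$, the honest clients contribute variance at least $s^2$ per entry. By Lemma 3.1, Algorithm 1 is $(\varepsilon,\delta)$-DP with $t'$ corrupt clients.

The second mechanism uses the Huber function $\psi_T(r)=r^2-(|r|-T)_+^2$. It is convex, with derivative $2\,\mathrm{clip}_T(r)$, where $\mathrm{clip}_T$ projects onto $[-T,T]$.

**Algorithm 2 (Huber objective perturbation, central model).**

1. Set $\Lambda=\max\{\lambda,\,8s\sqrt{\ln(ds)}\}$ and $\kappa=\max\{1,(s^2d/\Lambda^2)^{1/3}\}$.
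2. Draw $\zeta\sim\mathrm{Lap}(4/(\varepsilon\Lambda))$. Set $R=\sqrt{e^{1+\zeta}(\mathrm{OPT}_\Lambda+\Lambda)/\Lambda}$ and $T=R/\kappa$.
3. Draw $g\sim N(0,s^2T^2I_d)$. Output the minimizer $\hat x$ of
$$\Phi(x)=\sum_i\psi_T(r_i(x))+\Lambda\|x\|^2-2\langle g,x\rangle .$$

**Lemma 4.3.** Algorithm 2 is $(\varepsilon,\delta)$-DP.

*Proof.* Replacing a record raises $\mathrm{OPT}_\Lambda$ by at most $2(1+\|x_\Lambda\|^2)$. By (2), $\ln(\mathrm{OPT}_\Lambda+\Lambda)$ therefore has sensitivity at most $2/\Lambda$. So $R$ is $\varepsilon/2$-DP. It remains to show that Step 3 is $(\varepsilon/2,\delta)$-DP for each fixed $T$.

The output solves $\Psi_D(\hat x)=g$, where
$$\Psi_D(x)=\Lambda x+\sum_i\mathrm{clip}_T(r_i(x))\,a_i .$$
This map is the Lipschitz gradient of a strongly convex function, hence a bi-Lipschitz bijection of $\mathbb R^d$. Almost everywhere its Jacobian is $\Lambda I+\sum_{i:|r_i(x)|<T}a_ia_i^T$. The density $p_D(x)$ of $\hat x$ is the Gaussian density at $\Psi_D(x)$ times the determinant of this Jacobian.

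Let $D'$ replace a record with row $a$ by one with row $a'$. Each of the two determinants is between $1$ and $1+1/\Lambda$ times the determinant with that record omitted. Also $\Psi_{D'}(x)-\Psi_D(x)=\beta'a'-\beta a$ with $|\beta|,|\beta'|\le T$. At $x=\Psi_D^{-1}(g)$ this gives
$$\ln\frac{p_D(x)}{p_{D'}(x)}\le\frac1\Lambda+\frac{|\langle g,a\rangle|+|\langle g,a'\rangle|}{s^2T}+\frac2{s^2}.$$
Except with probability $4e^{-L}=\delta$, both inner products are at most $sT\sqrt{2L}$ in absolute value. The right side is then at most $\varepsilon(\frac1{96}+\frac{\sqrt2}6+\frac1{72})<\varepsilon/2$. ∎

### 4.3 Relation to the Shuffle Model

A multiset of messages from a countable alphabet is an element of a free abelian group, and shuffling reveals exactly the sum of the clients' multisets. Our LTM lower bounds therefore also hold for one-round shuffle protocols with any number of messages and $t'$ corrupt clients.

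The corruptions are essential to our argument. Without them, a sum can compute every function on a finite domain with statistical security [6].

## 5 Upper Bounds for Ridge Regression

In both proofs we write $H=A^TA+\Lambda I$ and $\|v\|_H^2=v^THv$. Then $f_\Lambda(x)=\mathrm{OPT}_\Lambda+\|x-x_\Lambda\|_H^2$.

**Theorem 5.1.** Let $\lambda>0$ and $t'\le n/2$. Algorithm 1 is $(\varepsilon,\delta)$-DP with $t'$ corrupt clients. With probability at least $0.9$ it satisfies (1) with $\alpha=CL\,\alpha_{\rm LTM}$ and $\tau=\alpha\lambda$.

*Proof.* Privacy was shown in Section 4.2. By Lemma 3.2, the matrix $(E,e_0)$ has operator norm at most $\rho$ with probability at least $0.9$.

The error $v=\hat x-x_\Lambda$ solves $(H+E)v=e_0-Ex_\Lambda$. Since $\Lambda\ge2\rho$,
$$\tfrac12\|v\|_H^2\le v^T(H+E)v\le\frac{\|v\|_H}{\sqrt\Lambda}\,\rho\sqrt{1+\|x_\Lambda\|^2}.$$
Together with (2), this gives
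$$f_\Lambda(\hat x)\le\mathrm{OPT}_\Lambda+4(\rho/\Lambda)^2(\mathrm{OPT}_\Lambda+\Lambda).$$
If $\lambda\ge2\rho$, then $\Lambda=\lambda$. Otherwise $\Lambda=2\rho$, and (2) gives $f_\lambda(\hat x)\le(4\rho/\lambda)(\mathrm{OPT}_\lambda+\lambda)$. In both cases it suffices to take $\alpha=8\min\{\rho/\lambda,(\rho/\lambda)^2\}\le CL\,\alpha_{\rm LTM}$. ∎

**Theorem 5.2.** For every $\lambda>0$ there is an $(\varepsilon,\delta)$-DP central mechanism that, with probability at least $0.9$, satisfies (1) with $\alpha=CL\,\alpha_{\rm cen}$ and $\tau=\alpha\lambda$.

*Proof.* For $\varepsilon\lambda\ge\sqrt d$, use Algorithm 1. Otherwise use Algorithm 2, and let $v=H^{-1}g$.

*The noise moves no residual by much.* Put $u_i=\Lambda^2\|H^{-1}a_i\|^2$. Then $u_i\le1$ and
$$\sum_iu_i=\Lambda^2\,\mathrm{tr}(H^{-2}A^TA)\le d\Lambda/4 .$$
Given $T$, the variable $\langle a_i,v\rangle$ is a centered Gaussian of variance $s^2T^2u_i/\Lambda^2$. Let $K=\Lambda^2/(8s^2)\ge8\ln(ds)$. Since $e^{-K/u}\le ue^{-K}$ for $K\ge1$ and $0<u\le1$,
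$$\Pr\Big[\max_i|\langle a_i,v\rangle|>T/2\Big]\le2\sum_iu_ie^{-K}\le\frac{d\Lambda}2e^{-\Lambda^2/(8s^2)}\le0.01 .$$
For the last step, the expression decreases in $\Lambda$ on the allowed range. At $\Lambda=8s\sqrt{\ln(ds)}$ it equals $4(ds)^{-7}\sqrt{\ln(ds)}$. No factor depending on $n$ arises.

Also $\Pr[|\zeta|>1]\le e^{-24}$, and Markov's inequality bounds $\|g\|^2$. So with probability at least $0.9$,
$$\max_i|\langle a_i,v\rangle|\le\frac T2,\qquad\|g\|^2\le20\,ds^2T^2,\qquad1\le\frac{\Lambda R^2}{\mathrm{OPT}_\Lambda+\Lambda}\le e^2 .$$
We assume these bounds from now on.

*Translating the noise away.* Because $Hv=g$, the difference $f_\Lambda(y+v)-2\langle g,y+v\rangle-f_\Lambda(y)$ does not depend on $y$. Therefore $\hat y=\hat x-v$ minimizes
$$f_\Lambda(y)-\sum_i\big(|r_i(y)+\langle a_i,v\rangle|-T\big)_+^2 .$$
At $y=x_\Lambda$ this expression is at most $\mathrm{OPT}_\Lambda$. At every $y$, the $i$th subtracted term is at most $(|r_i(y)|-T/2)_+^2$. Hence
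$$\sum_i\psi_{T/2}(r_i(\hat y))+\Lambda\|\hat y\|^2\le\mathrm{OPT}_\Lambda. \tag{4}$$

*Returning to the squared loss.* By (4), $1+\|\hat y\|^2\le R^2$, so $|r_i(\hat y)|\le2R$ for all $i$. For $|r|\le2R$,
$$\psi_{T/2}(r)\ge\min\{r^2,T|r|/2\}\ge r^2/(4\kappa).$$
So (4) gives $f_\Lambda(\hat y)\le4\kappa\,\mathrm{OPT}_\Lambda$. Using $ds^2/\Lambda^2\le\kappa^3$, we obtain
$$f_\Lambda(\hat x)\le2f_\Lambda(\hat y)+2\|v\|_H^2\le8\kappa\,\mathrm{OPT}_\Lambda+\frac{40\,ds^2R^2}{\kappa^2\Lambda}\le304\,\kappa\,(\mathrm{OPT}_\Lambda+\Lambda).$$

By (2), it suffices to take
$$\alpha=\frac{304\,\kappa\Lambda}{\lambda}=\frac{304}{\lambda}\max\{\Lambda,(\Lambda s^2d)^{1/3}\}.$$
Finally, $\Lambda\le CL\max\{\lambda,1/\varepsilon\}$ and $s^2=144L/\varepsilon^2$. For $\varepsilon\lambda\le\sqrt d$, these give $\alpha\le CL\,\alpha_{\rm cen}$. ∎

## 6 Lower Bounds for Ridge Regression

We begin with a construction that makes a fixed additive error irrelevant. Let $M$ be a matrix with rows in the unit ball, and fix a coordinate $j$. Define
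$$q(x)=\|Mx\|^2+\lambda\|x\|^2,\qquad q^*=\min_{x_j=1}q(x)\ge\lambda .$$
The *anchored data set* consists of the rows of $M$ with label 0, together with $N$ *anchors* $(\eta e_j,1)$, where $0<\eta\le1$. It is padded with zero records. Its cost is
$$f_\lambda(x)=N(\eta x_j-1)^2+q(x).$$

**Lemma 6.1.** Let $\gamma>0$, $B=17(1+\gamma)\lambda$, $N\ge B$ and $\eta=\sqrt{B/N}$. If $q^*\le17\lambda$ and $q(x)\ge(1+\gamma)q^*x_j^2$, then
$$f_\lambda(x)\ge\Big(1+\frac\gamma8\Big)\mathrm{OPT}_\lambda+\frac{\min\{1,\gamma\}}{272}N .$$

*Proof.* Let $\beta(Q)=BQ/(B+Q)$. Apply (3) with $t=\eta x_j$. This gives $\mathrm{OPT}_\lambda=\eta^{-2}\beta(q^*)\le\eta^{-2}q^*$ and $f_\lambda(x)\ge\eta^{-2}\beta((1+\gamma)q^*)$.

Since $\beta'\ge1/4$ on $[0,B]$, the difference is at least $\gamma q^*/(4\eta^2)$. Half of this amount is at least $\gamma\,\mathrm{OPT}_\lambda/8$. The other half is at least $\gamma\lambda N/(8B)\ge\min\{1,\gamma\}N/272$. ∎

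### 6.1 The Central Model

The hard instance has two kinds of rows. *Signal* rows share a hidden direction. A private output correlates only weakly with that direction, so it must be long in order to fit them. Random *decoy* rows then penalize any long private output, although a non-private solution can avoid them entirely.

**Lemma 6.2.** Let $k\in\{d-1,d\}$, and let $m$ be an integer with $1\le m\le\sqrt k$. Set
$$h=\lfloor1/\varepsilon\rfloor,\qquad W=hm/4,\qquad\theta=80m/\sqrt k .$$
There is a random data set $(A_0,b_0)$ in dimension $k$, with at most $d/\varepsilon$ records, each satisfying $\|(a,b)\|\le1$, for which the following holds. If $x\in\mathbb R^k$ is the output of any $(\varepsilon,\delta)$-DP mechanism, then with probability at least $3/4$:

1. $A_0x_0=b_0$ for some $x_0$ with $\|x_0\|\le4$.
2. For every $\lambda\ge0$,
$$\|A_0x-b_0\|^2+\lambda\|x\|^2\ge\frac W{1+w},\qquad\text{where } w=\frac{W\theta^2}{\lambda+10^{-6}h}.$$

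*Proof.* Let $k'=\lceil k/8\rceil$. Draw independent standard Gaussian vectors $\mu,g_1,\dots,g_m,\xi_1,\dots,\xi_{k'}$ in $\mathbb R^k$, and put $z_i=\mu+g_i$. Include $h$ copies of each signal record $\frac12(z_i/\sqrt k,\,1)$ and $h$ copies of each decoy record $\frac12(\xi_l/\sqrt k,\,0)$. Replace any record of norm above 1 by zero.

There are at most $k/4$ Gaussian vectors. By Lemma 3.2, except with probability $e^{-\Omega(k)}$, no record is replaced and the matrix formed by these vectors has $\sigma_{\min}\ge\sqrt k/4$. Then some $x_0$ of norm at most 4 has $\langle\mu,x_0\rangle=\sqrt k$ and is orthogonal to all $g_i$ and $\xi_l$. This proves the first claim.

Let $v=x/\|x\|$, with $v=e_1$ if $x=0$. Put $\delta_1=eh\delta\le ed^{-3/2}$.

*Signal rows.* If the copies of the $i$th signal record are replaced by zeros, the output becomes independent of $g_i$. Applying Lemma 3.1(3) for each fixed choice of the Gaussian vectors, and then averaging, gives
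$$\mathbb E|\langle v,g_i\rangle|\le e\sqrt{2/\pi}+\delta_1\sqrt k\le3 .$$
The Gaussian vector $\mu-\sum_ig_i$ has covariance $(m+1)I$ and is uncorrelated with every $z_i$ and $\xi_l$. It is therefore independent of $v$. The mean of the $z_i$ is
$$\bar z=\Big(\mu-\sum_ig_i\Big)+\Big(1+\frac1m\Big)\sum_ig_i ,$$
so $\mathbb E|\langle v,\bar z\rangle|\le\sqrt{m+1}+3(m+1)\le8m$. With probability at least $0.9$, we thus have $|\langle v,\bar z\rangle|\le\theta\sqrt k$. By convexity, the signal records then cost at least $W(1-\theta\|x\|)_+^2$.

*Decoy rows.* The same comparison gives $\Pr[|\langle v,\xi_l\rangle|\le0.01]\le0.01e+\delta_1\le0.05$. With probability at least $0.9$, at least half of the decoys therefore have $|\langle v,\xi_l\rangle|>0.01$. The decoy records then cost at least
$$\frac h{4k}\cdot\frac k{16}\cdot10^{-4}\|x\|^2\ge10^{-6}h\|x\|^2 .$$

All these events hold together with probability at least $3/4$. Add the two costs and $\lambda\|x\|^2$, and apply (3) with $t=\theta\|x\|$. This proves the second claim. ∎

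**Theorem 6.3.** Let $\lambda>0$ and $n\ge C(\lambda+d/\varepsilon)$. For every $(\varepsilon,\delta)$-DP mechanism there is a data set on which, with probability at least $3/4$,
$$f_\lambda(\hat x)\ge(1+c\,\alpha_{\rm cen})\,\mathrm{OPT}_\lambda+c\min\{1,\alpha_{\rm cen}\}\,n .$$

*Proof.* Use Lemma 6.2 with $k=d-1$ and
$$m=\Big\lfloor10^{-4}\min\big\{\sqrt k,\ ((1+\varepsilon\lambda)k)^{1/3}\big\}\Big\rfloor .$$
Put $y=W/(16\lambda)$ and $\gamma=\frac14\min\{y,y^2\}$. Since $y=\Theta(m/(\varepsilon\lambda))$, we have $\gamma=\Theta(\alpha_{\rm cen})$ in each column of Table 1.

The choice of $m$ gives $\theta^2\le1/64$ and
$$W\theta^2=1600\,hm^3/k\le(\lambda+10^{-6}h)/4 .$$
Hence $w\le\frac14\min\{1,y\}$.

Anchor the matrix $M=(A_0,-b_0)$ at coordinate $d$, with $N=\lfloor n/2\rfloor$ and $\eta$ as in Lemma 6.1. The assumption on $n$ leaves room for all records. It also ensures $N\ge B$, because $B=O(\lambda+\sqrt d/\varepsilon)$.

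From the output $\hat x$, define $x$ by $(x,1)=\hat x/\hat x_d$, with $x=0$ if $\hat x_d=0$. This is an $(\varepsilon,\delta)$-DP function of $(A_0,b_0)$, so Lemma 6.2 applies.

Suppose both of its claims hold. Optimizing over the vectors $(tx_0,1)$ gives
$$q^*\le\lambda+\frac W{1+y}\le17\lambda .$$
On the other hand, $q((x,1))\ge\lambda+W/(1+w)$. Therefore
$$q((x,1))-q^*\ge\frac{W(y-w)}{(1+w)(1+y)}\ge\frac{48}5\,\lambda\,\frac{y^2}{1+y}\ge\gamma q^* .$$
Thus $q(\hat x)\ge(1+\gamma)q^*\hat x_d^2$, which also holds trivially if $\hat x_d=0$. Lemma 6.1 gives the stated inequality with probability at least $3/4$ over the data and the mechanism. By averaging, some fixed data set does as well. ∎

### 6.2 The Linear-Transformation Model

In the next instance, each client holds a point $z$ and the values at $z$ of $k$ unknown linear functions. The anchors decide which function must be learned. A central server can read this choice from the data, but LTM clients send their messages without knowing it. We first show that a single test cannot be sensitive to all $k^2$ coefficients.

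Let $G$ be a $k\times k$ matrix of independent standard Gaussians. Let $G^{jl}$ be $G$ with entry $(j,l)$ resampled.

**Lemma 6.4.** Let $k\ge6$, and let $\phi:S^{k-1}\times\mathbb R^k\to[-1,1]$ be measurable. Put $F(G)=\mathbb E_z\,\phi(z,Gz)$, with $z$ uniform on $S^{k-1}$. Then
$$\sum_{j,l}\mathbb E\big(F(G)-F(G^{jl})\big)^2\le\frac{12}k .$$

*Proof.* We use standard properties of Hermite expansions [18]. Let $F_r$ be the component of $F$ of degree $r$. The $(j,l)$ summand is twice the sum of the squared coefficients of those Hermite monomials that involve $G_{jl}$. A monomial of degree $r$ involves at most $r$ entries. So the left side is at most $2\sum_{r\ge1}r\|F_r\|^2$.

Expand $\phi(z,\cdot)=\sum_r\phi_{r,z}$ by Hermite degree on $\mathbb R^k$. Put $w_r=\mathbb E_z\|\phi_{r,z}\|^2$, so that $\sum_rw_r\le1$. The coordinates of $Gz$ are orthonormal linear forms in $G$, and Hermite degree is invariant under orthogonal changes of variables. Hence $F_r(G)=\mathbb E_z\,\phi_{r,z}(Gz)$.

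For unit vectors $z,z'$, the standard Gaussian vectors $Gz$ and $Gz'$ have cross-covariance $tI$, where $t=\langle z,z'\rangle$. With $z,z'$ independent, it follows that
$$\|F_r\|^2=\mathbb E_{z,z'}\big[t^r\langle\phi_{r,z},\phi_{r,z'}\rangle\big].$$

For $r=1$, this equals $\sum_l\|\mathbb E_z[z_l\,\phi_{1,z}]\|^2$. The functions $\sqrt k\,z_l$ are orthonormal on the sphere, so Bessel's inequality bounds it by $w_1/k$.

For $r\ge2$, bound the inner product by $(\|\phi_{r,z}\|^2+\|\phi_{r,z'}\|^2)/2$. Since $t$ is independent of each of $z$ and $z'$ separately, $\|F_r\|^2\le w_r\,\mathbb E|t|^r$. Moreover,
$$r|t|^{r-2}\le2+\sum_{i\ge1}|t|^i\le\frac3{1-t^2}.$$
The variable $t^2/(1-t^2)$ is a ratio $\chi_1^2/\chi_{k-1}^2$ of independent chi-squared variables, with mean $1/(k-3)$. Thus $r\,\mathbb E|t|^r\le3/(k-3)\le6/k$. Summing over $r$ completes the proof. ∎

We now define the instance. Let
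$$k=\lfloor d/2\rfloor,\qquad m=\Big\lfloor\frac{k^{3/2}}{200\,\varepsilon}\Big\rfloor,\qquad V=\frac m{90000\,k}=\Theta\Big(\frac{\sqrt d}\varepsilon\Big).$$
Given $G$, draw $z_1,\dots,z_m$ independently and uniformly from $S^{k-1}$. The $i$th row of $M$ is $\frac13(z_i,\,Gz_i/\sqrt k)$, replaced by zero if its norm exceeds 1. If $d$ is odd, append a zero coordinate.

**Lemma 6.5.** Fix an LTM protocol that is $(\varepsilon,\delta)$-DP with $t'$ corrupt clients. Let $m+N\le t'<n$ and $0<\eta\le1$. There is $j\in[k]$ such that, when $M$ is anchored at coordinate $k+j$, the following hold with probability at least $3/4$:

1. $Mu=0$ for some $u$ with $u_{k+j}=1$ and $\|u\|\le3$.
2. The output satisfies $\|M\hat x\|^2\ge V\hat x_{k+j}^2$.

*Proof.* Let $I$ be the clients holding $M$, and let $J$ be those holding the anchors. For anchors at coordinate $k+j$, let $\Delta_{jl}$ be the expected total variation distance between the output distributions under $G$ and under $G^{jl}$.

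The functions $\phi_i$ and measures $\nu_i$ of Lemma 4.2 are the same for every $j$. For fixed $i$ and $w$, the mean of $\phi_i(w,\cdot)$ on a random record is a function of $G$ of the form treated in Lemma 6.4. Combining the two lemmas with Cauchy–Schwarz gives
$$\frac1{k^2}\sum_{j,l}\Delta_{jl}\le m\Big(2\delta+\varepsilon\sqrt{12/k^3}\Big)\le0.03 .$$
Fix $j$ with $\frac1k\sum_l\Delta_{jl}\le0.03$.

Let $x'$ and $x''$ be the first two blocks of $k$ coordinates of $\hat x$, and put
$$p=\sqrt k\,x'+G^Tx'' .$$
Call $l$ *fitted* if $|p_l|<0.02\,|x''_j|$. Suppose the output were generated from $G^{jl}$, with $p$ still computed from $G$. Then $G_{jl}$ would be independent of the output and of the other entries of $G$. Its coefficient in $p_l$ is $x_j''$, so $l$ would be fitted with probability at most $0.02$.

In the real experiment, $l$ is therefore fitted with probability at most $0.02+\Delta_{jl}$. The expected fraction of fitted indices is at most $0.05$. With probability at least $0.9$, at most half of them are fitted, and then
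$$\|p\|^2\ge k\,(x_j'')^2/5000 .$$

By Lemma 3.2, for large $d$ the bounds $\|G\|_{\rm op}\le\sqrt{8k}$ and $\sum_iz_iz_i^T\succeq\frac m{2k}I$ both hold with probability at least $0.99$. In that case no row is replaced, and $u=(-G^Te_j/\sqrt k,\,e_j)$ proves the first claim. For the second,
$$\|M\hat x\|^2=\frac1{9k}\sum_i\langle z_i,p\rangle^2\ge\frac m{18k^2}\|p\|^2\ge V(x_j'')^2 .\qquad∎$$

**Theorem 6.6.** Let $\lambda>0$ and $n>t'\ge C(\lambda+d^{3/2}/\varepsilon)$. For every LTM protocol that is $(\varepsilon,\delta)$-DP with $t'$ corrupt clients, there is a data set on which, with probability at least $3/4$,
$$f_\lambda(\hat x)\ge(1+c\,\alpha_{\rm LTM})\,\mathrm{OPT}_\lambda+c\min\{1,\alpha_{\rm LTM}\}\,t' .$$

*Proof.* If $V<18\lambda$, then $\varepsilon\lambda=\Omega(\sqrt d)$ and $\alpha_{\rm LTM}=\Theta(\alpha_{\rm cen})$. The output of the protocol is $(\varepsilon,\delta)$-DP, so Theorem 6.3 applies.

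Otherwise put $\gamma=V/(18\lambda)$. Then $\gamma\ge1$ and $\gamma=\Theta(\alpha_{\rm LTM})$. Take $N=\lfloor t'/2\rfloor$. The assumption on $t'$ ensures $m+N\le t'$ and $N\ge17(1+\gamma)\lambda$. Choose $\eta$ as in Lemma 6.1, and then $j$ as in Lemma 6.5. With probability at least $3/4$, we have $q^*\le9\lambda$ and
$$q(\hat x)\ge V\hat x_{k+j}^2\ge(1+\gamma)\,q^*\hat x_{k+j}^2 .$$
Apply Lemma 6.1 and fix a data set by averaging. ∎

### 6.3 Consequences

**Corollary 6.7.** Let $d^{3/2}/\varepsilon\le t'\le n/2$. Consider the smallest bound on $\|A\hat x-b\|^2$ that an $(\varepsilon,\delta)$-DP mechanism can guarantee, with probability $0.9$, whenever $Ax=b$ has a solution of norm at most 4.

- In the central model it lies between $c\,d^{1/3}/\varepsilon$ and $CL\,d^{1/3}/\varepsilon$.
- In the LTM with $t'$ corrupt clients it lies between $c\sqrt d/\varepsilon$ and $CL\sqrt d/\varepsilon$.

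*Proof.* For the upper bounds, apply Theorems 5.2 and 5.1 with $\lambda=1/\varepsilon$, noting that $\mathrm{OPT}_\lambda\le16/\varepsilon$.

For the central lower bound, apply Lemma 6.2 with $k=d$, $\lambda=0$ and $m=\lfloor10^{-4}d^{1/3}\rfloor$, padding with zero records. Then $w\le1/4$, so the error is at least $4W/5=\Omega(d^{1/3}/\varepsilon)$.

For the LTM, apply Lemma 6.5 with $\eta=1$ and $N=\lceil V\rceil$. The vector $u$ solves the anchored system exactly. By (3), the error is at least $N(\hat x_{k+j}-1)^2+V\hat x_{k+j}^2\ge V/2$. ∎

**Entrywise Bounded Data.** Burkhardt et al. bound the entries of $A$ rather than its rows. If the entries lie in $[-1,1]$, dividing $A$ by $\sqrt d$ and $\lambda$ by $d$ gives an equivalent instance in our normalization.

Conversely, our hard instances have $O(d^{3/2}/\varepsilon)$ distinct rows. A public uniformly random rotation, followed by scaling by $\sqrt{d/(C\ln(d/\varepsilon))}$, places all of them in $[-1,1]^d$ with probability at least $0.99$. A client whose row misses the cube uses the zero record, which preserves privacy. Ridge regression is invariant under rotations.

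Table 1 therefore holds in the entrywise setting with $\lambda/d$ in place of $\lambda$, up to logarithmic factors. In particular, the threshold for a $(1+o(1))$-approximation with additive error independent of $n$ is then $\lambda=\tilde\Theta(d^{3/2}/\varepsilon)$ in both models.
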